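# Exact minimax risk and sharp adaptation for hazard rate estimation from censored data measured with error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a hazard rate on an interval from right-censored lifetimes observed with an additive, ordinary smooth noise. We first prove the oracle inequality of Comte, Mabon and Samson for every degree of ill-posedness, with no moment condition, no unknown quantity in the penalty and no boundary constraint on the approximating functions. We then build a data-driven estimator which satisfies an oracle inequality with leading constant $1+o(1)$. Finally, we determine the minimax risk over Sobolev balls, constant included, and show that this estimator attains it. The censoring distribution needs no regularity, and knowing it would not reduce the asymptotic risk.

**Keywords.** Censored data; Measurement error; Deconvolution; Oracle inequality; Pinsker constant.

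**AMS Subject Classification:** Primary 62G05; secondary 62N01, 62C20.

## 1. Introduction

Let $(Y_i,\delta_i)_{1\le i\le n}$ be independent copies of
$$Y=(X\wedge C)+\varepsilon,\qquad \delta=\mathbb 1_{X\le C}.\tag{1}$$
The lifetime $X$, the censoring time $C$ and the error $\varepsilon$ are independent. The error has a known density $f_\varepsilon$, whose Fourier transform decays like $|u|^{-\alpha}$. The target is the hazard rate $h$ of $X$ on $A=[0,1]$.

Each of the two perturbations is well understood on its own. For density deconvolution, see Stefanski and Carroll (1990) and Fan (1991). For censored data without noise, regression contrasts were introduced by Comte et al. (2011) and Plancade (2011), and sharp minimax results are given by Efromovich and Chu (2018) and Efromovich (2024).

Less is known about model (1). Comte et al. (2018) divide two deconvolution estimators, so their rates involve the smoothness of the censoring distribution. Xiong et al. (2026) estimate the survival function in a privacy version of the model, also under smooth censoring. The closest work is Comte et al. (2017), hereafter CMS. Their Theorem 3.2 bounds the risk of a penalized spline estimator by
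$$\mathfrak C\inf_m\big\{\|h-h_m\|^2+D_m^{2\alpha+1}/n\big\}+\mathfrak C/n,\tag{2}$$
where $h_m$ is the projection of $h$ on the B-splines with mesh $1/D_m$ that are supported in $A$. They assume $\alpha>1/2$ and ten moments for $Y$, and their procedure involves unknown quantities. They obtain the rate $n^{-2\beta/(2\beta+2\alpha+1)}$ for $\beta$-smooth hazards only under an extra hypothesis on the bias, and they leave its optimality open.

We prove three results.

- Theorem 3.1 gives (2) for the full spline space, for all $\alpha>0$, without moments and with a fully data-driven rule.
- Theorem 3.2 replaces the leading constant by $1+o(1)$ and identifies the exact variance term, for an oracle ranging over all monotone filters.
- Theorem 3.3 gives the exact asymptotic minimax risk for each fixed censoring distribution, and shows that it is attained adaptively.

We know of no earlier sharp result for model (1). Several ingredients are borrowed. The contrast is that of CMS with a boundary weight, and the selection rule follows Goldenshluger and Lepski (2011). Galerkin inversion followed by shrinkage appears in Hoffmann and Reiss (2008). Blockwise shrinkage and monotone oracles come from Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2001, 2002). The lower bound combines the prior of Pinsker (1980) with the van Trees inequality (Gill and Levit, 1995).

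The difficulty specific to (1) is that $h$ is multiplied by an unknown and possibly discontinuous survival function before the convolution acts. The problem is thus not diagonal in the Fourier basis. We handle this by a duality argument of Aubin–Nitsche type (see Ciarlet, 1978) in the upper bound, and by a low-rank analysis of the Fisher information in the lower bound.

Section 2 gives the assumptions and the basic estimators. Section 3 states the results, Section 4 treats examples, and Section 5 contains the proofs.

## 2. Estimation procedure

### 2.1. Notation and assumptions

We write $\varphi^*(u)=\int e^{iux}\varphi(x)dx$, and $\star$ for convolution. The symbol $\|\cdot\|$ denotes the norm of $\mathbb L^2(\mathbb R)$, of $\mathbb L^2(A)$ for functions defined on $A$, or the operator norm. Set $U=X\wedge C$ and $S(x)=\mathbb P(U\ge x)$.

**Assumption (A1).** $X\in[0,\infty)$, $C\in[0,\infty]$, and $\mathbb P(X>x)=\exp(-\int_0^xh)$ on $A$, with $h\in\mathbb L^2(A)$.

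**Assumption (A2).** $S_0:=S(1)>0$.

Let $\alpha>0$ and $q=\lceil\alpha\rceil+1$. We use three conditions on the noise, and (N1) is always in force.

**(N1)** $|f_\varepsilon^*(u)|\asymp(1+|u|)^{-\alpha}$ on $\mathbb R$.

**(N2)** $u^\alpha f^*_\varepsilon(u)\to c_\varepsilon\in\mathbb C\setminus\{0\}$ as $u\to+\infty$.

**(N3)** $f_\varepsilon$ is $C^q$ on $\mathbb R\setminus\{0\}$. For each $\varrho>0$ there is $c_\varrho$ such that $|f_\varepsilon^{(l)}(x)|\le c_\varrho f_\varepsilon(x)$ for $|x|\ge\varrho$ and $l\le q$.

Condition (N3) serves only for the lower bound. Let $g$ be the density of the measure $\mathbb P(Y\in\cdot\,,\delta=1)$, and set
$$\sigma^2=\int_A\frac{g(x)}{S(x)^2}\,dx .$$
We denote by $\mathcal P(\Lambda)$ the set of laws of $(X,C)$ satisfying (A1) and $\max(1/S_0,\|h\|,\|g\|_\infty,1/\sigma^2)\le\Lambda$. Note that $g$ is bounded whenever $\varepsilon$ or $X$ has a bounded density.

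### 2.2. Definition of the contrast

Fix a real even function $\vartheta\in C_c^\infty(\mathbb R)$ equal to 1 near 0. By Wiener's lemma, the reciprocal of a nonvanishing Fourier transform of an integrable function agrees on any compact set with another such transform. Hence there is $\varpi\in\mathbb L^1(\mathbb R)$ with $\varpi^*=\vartheta/f_\varepsilon^*$. For $w$ in the Sobolev space $H^q(\mathbb R)$, supported in $A$, let $W(x)=\int_{-\infty}^xw$ and
$$\mathcal Dw(y)=\frac1{2\pi}\int e^{iuy}\frac{w^*(-u)}{f_\varepsilon^*(u)}du,$$
$$\mathcal Iw(y)=\int W(y+z)\varpi(z)dz+\frac1{2\pi}\int e^{iuy}w^*(-u)\frac{1-\vartheta(u)}{iuf_\varepsilon^*(u)}du .$$
Both functions are bounded, which is why no moment is needed.

**Lemma 2.1.** *We have $\mathbb E[\delta\,\mathcal Dw(Y)]=\int whS$ and $\mathbb E[\mathcal Iw(Y)]=\int wS$.*

For a weight $\rho\in C_c^\infty(0,1)$ and $t\in H^q(A)$, define
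$$\gamma_n(t)=\frac1n\sum_{i=1}^n\big\{\mathcal I(\rho t^2)(Y_i)-2\delta_i\,\mathcal D(\rho t)(Y_i)\big\}.$$
By Lemma 2.1, $\mathbb E\gamma_n(t)=\int\rho S(t-h)^2-\int\rho Sh^2$. Because of the weight, $t$ need not vanish at the ends of $A$.

### 2.3. Spaces of estimation

Let $(\mathcal S_D)_{D\ge1}$ be increasing subspaces of $H^q(A)$ such that, for some $\mathfrak b\ge1$,
$$\|t\|_\infty^2\le\mathfrak bD\|t\|^2,\qquad\|t^{(l)}\|\le(\mathfrak bD)^l\|t\|\qquad(t\in\mathcal S_D,\ l\le q).\tag{3}$$
The first inequality implies $\dim\mathcal S_D\le\mathfrak bD$. We have two collections in mind.

**[S]** All splines on $A$ of a fixed order $r\ge\alpha+2$, with $2^{\lfloor\log_2D\rfloor}$ equal cells.

**[T]** The real functions in the span of the polynomials of degree at most $r$ and of $e_j(x)=e^{2\pi ijx}$, $|j|\le D$. Here $r\ge1$ is fixed (Eubank and Speckman, 1990).

**Lemma 2.2.** *Both collections satisfy (3).*

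Let $\Pi_D$ be the orthogonal projection on $\mathcal S_D$, and put
$$b(D)=\|h-\Pi_Dh\|,\qquad v_D=D^{2\alpha+1}/n .$$
On $\mathcal S_D$ we use a weight $\rho_D\in C_c^\infty(0,1)$ with values in $[0,1]$. It equals 1 on $[1/(4\mathfrak bD),1-1/(4\mathfrak bD)]$ and satisfies $\|\rho_D^{(l)}\|_\infty=O(D^l)$. By (3), $\int\rho_Dt^2\ge\|t\|^2/2$ on $\mathcal S_D$.

### 2.4. Minimizer of $\gamma_n$

On $\mathcal S_D$, write $\gamma_n(t)=\langle\widehat G_Dt,t\rangle-2\langle\widehat\Upsilon_D,t\rangle$, with $\widehat G_D$ symmetric. The expectations of $\widehat G_D$ and $\widehat\Upsilon_D$ are given by $G_Dt=\Pi_D(\rho_DSt)$ and $\Upsilon_D=\Pi_D(\rho_DSh)$. The spectrum of $G_D$ lies in $[S_0/2,1]$. We set
$$\hat h_D=\widehat G_D^{-1}\widehat\Upsilon_D\quad\text{if }\min\operatorname{sp}(\widehat G_D)\ge1/n,\qquad\hat h_D=0\quad\text{otherwise}.$$
The deterministic counterpart $h_D=G_D^{-1}\Upsilon_D$ satisfies $h_D-\Pi_Dh=G_D^{-1}\Pi_D(\rho_DS(h-\Pi_Dh))$. Therefore
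$$\|h-h_D\|\le3b(D)/S_0.\tag{4}$$

## 3. Risk bounds and model selection

### 3.1. Model selection

Lemma 5.1 below provides a known constant $\mathfrak m$ such that $\|\mathcal D(\rho_Dt)\|_\infty\le\mathfrak mD^{\alpha+1/2}\|t\|$ for all $D$ and $t\in\mathcal S_D$. Let $\mathcal M_n=\{D=2^m:m\ge0,\ v_D\le1\}$ and $\hat a=n\wedge\max_{D\in\mathcal M_n}\|\widehat G_D^{-1}\|$, the norm being infinite if $\widehat G_D$ is singular. Define
$$\operatorname{pen}(D)=4(\mathfrak m+1)\hat a\sqrt{v_D},\qquad B(D)=\max_{D'\in\mathcal M_n,\,D'\ge D}\big(\|\hat h_{D'}-\hat h_D\|-\operatorname{pen}(D')\big)_+,$$
and let $\widehat D$ minimize $B+\operatorname{pen}$ over $\mathcal M_n$.

**Theorem 3.1.** *Assume (A1), (A2), (N1) and (3). Then*
$$\mathbb E\|\hat h_{\widehat D}-h\|^2\le\mathfrak C_1\min_{D\in\mathcal M_n}\Big\{\|h-\Pi_Dh\|^2+\frac{D^{2\alpha+1}}n\Big\}+\frac{\mathfrak C_2}n .$$
*For a given noise and procedure, $\mathfrak C_1$ depends only on $S_0$, and $\mathfrak C_2$ only on $S_0$ and an upper bound for $\|h\|$.*

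**Comment about the bias.** The spaces [S] contain those of CMS, and the difference affects the rate. On the last cell, a spline of CMS is a polynomial of fixed degree vanishing at 1. If $h$ is continuous and $h(1)>0$, this forces $\|h-h_m\|^2\ge c/D_m$. The bound (2) is then at least of order $n^{-1/(2\alpha+2)}$, however smooth $h$ is. With [S], we have $b(D)=O(D^{-\beta})$ on balls of $\mathcal B_{\beta,2,\infty}(A)$ for $\beta<r$ (DeVore and Lorentz, 1993, Chapter 12). Theorem 3.1 thus gives the rate $n^{-2\beta/(2\beta+2\alpha+1)}$ with no further hypothesis.

### 3.2. An oracle inequality with leading constant one

From now on we use [T], also for $D=0$, and we assume (N2). For $j\ge1$, put $\Delta_j=\Pi_j-\Pi_{j-1}$ and $s_j=2/(n|f_\varepsilon^*(2\pi j)|^2)$. Our benchmark is
$$R_n=\inf_{1\ge\lambda_1\ge\lambda_2\ge\dots\ge0}\ \sum_{j\ge1}\big\{(1-\lambda_j)^2\|\Delta_jh\|^2+\sigma^2\lambda_j^2s_j\big\}.$$
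In particular, $R_n\le\inf_D\{b(D)^2+\sigma^2\sum_{j\le D}s_j\}$.

For $n\ge3$, set
$$\ell=\lceil\log n\rceil,\qquad K=\ell^4,\qquad\eta^2=\frac1\ell+\sup_{u\ge\ell}\Big|\frac{u^\alpha f_\varepsilon^*(u)}{c_\varepsilon}-1\Big| .$$
The number $\eta=\eta_n$ is known and tends to 0.

To estimate $\sigma^2$, cut $A$ into $\ell$ equal cells $I_m$. Let $w_m$ be a fixed probability density in $C_c^\infty(0,1)$, rescaled to $I_m$, and set
$$\widehat S_m=\frac1\ell\vee\frac1n\sum_{i=1}^n\mathcal Iw_m(Y_i),\qquad\hat\sigma^2=\sum_{m=1}^\ell\frac1{n\widehat S_m^2}\sum_{i=1}^n\delta_i\mathbb 1_{Y_i\in I_m}.$$

Let $N_0=\lceil K^{4\alpha+4}\rceil$ and $N_k=N_{k-1}+\lceil N_{k-1}/\ell\rceil$. Stop at the first index $k_n$ with $v_{N_{k_n}}\ge\ell^2$. Put $P_0=\Pi_{N_0}$ and, for $k\ge1$,
$$P_k=\Pi_{N_k}-\Pi_{N_{k-1}},\qquad V_k=\sum_{N_{k-1}<j\le N_k}s_j.$$
Each block is estimated in a space much larger than the block itself, and is then shrunk:
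$$M_k=K(N_k\vee\widehat D),\qquad Z_k=P_k\hat h_{M_k},\qquad\tilde h=Z_0+\sum_{k=1}^{k_n}\Big(1-\frac{(1+\eta)\hat\sigma^2V_k}{\|Z_k\|^2}\Big)_+Z_k .$$

**Theorem 3.2.** *Assume (N1) and (N2). There is an exponent $p=p(\alpha)$ and, for each $\Lambda$, a constant $\mathfrak C$ such that, for all laws in $\mathcal P(\Lambda)$ and all $n\ge3$,*
$$\mathbb E\|\tilde h-h\|^2\le(1+\mathfrak C\eta_n)R_n+\mathfrak C\frac{(\log n)^p}n .$$

### 3.3. The exact minimax risk

Let $c_j(\varphi)$ be the Fourier coefficients of $\varphi\in\mathbb L^2(A)$, and $|\varphi|_\beta^2=\sum_j|2\pi j|^{2\beta}|c_j(\varphi)|^2$. For $\beta,Q>0$, let $\mathcal W(\beta,Q)$ be the set of $\varphi$ such that $|\varphi-P|^2_\beta\le Q$ for some polynomial $P$ of degree at most $r$.

For an integer $\beta\le r$, this class contains the whole nonperiodic Sobolev ball $\{\|\varphi^{(\beta)}\|^2\le Q\}$. Indeed, choose $P$ of degree at most $\beta$ so that $\varphi-P$ and its first $\beta-1$ derivatives take equal values at 0 and 1. Then $(\varphi-P)^{(\beta)}=\varphi^{(\beta)}-\int_A\varphi^{(\beta)}$.

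With $a=2\alpha+1$, define
$$\psi_n(\sigma^2)=\frac1a\,\big(Q(a+2\beta)\big)^{\frac a{a+2\beta}}\left(\frac{\beta\,\sigma^2}{\pi(a+\beta)|c_\varepsilon|^2\,n}\right)^{\frac{2\beta}{a+2\beta}}.$$

Fix a law $\mathbb P_0\in\mathcal P(\Lambda)$, with $\sigma^2=\sigma_0^2$. Suppose that its hazard rate $h_0$ belongs to $\mathcal W(\beta,Q_0)$ for some $Q_0$, and is bounded away from 0 and $\infty$ on $A$. Let $\mathcal N_n$ be the set of laws such that:

- the law of $C$, and the law of $X$ given $X>1$, are the same as under $\mathbb P_0$;
- $h-h_0\in\mathcal W(\beta,Q)$ and $\sup_A|h-h_0|\le1/\log n$.

**Theorem 3.3.** *Assume (N1) and (N2), and let $\beta,Q>0$.*

*(i) Uniformly over the laws in $\mathcal P(\Lambda)$ with $h\in\mathcal W(\beta,Q)$, we have $\mathbb E\|\tilde h-h\|^2\le(1+o(1))\psi_n(\sigma^2)$.*

*(ii) If (N3) also holds, then*
$$\inf_{\check h}\sup_{\mathcal N_n}\mathbb E\|\check h-h\|^2\ \sim\ \sup_{\mathcal N_n}\mathbb E\|\tilde h-h\|^2\ \sim\ \psi_n(\sigma_0^2).$$
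*The infimum is over all estimators, including those that depend on $\mathbb P_0$, $\beta$ and $Q$.*

**Discussion about the convergence rate.** Part (ii) proves the optimality of the rate anticipated by CMS, and gives the constant. The censoring law enters only through $\sigma_0^2$. It may be discrete or singular, and knowing it brings no first-order gain. The lower bound uses only perturbations $h-h_0\in C_c^\infty(0,1)$. For an integer $\beta\le r$, part (ii) therefore also holds with the usual Sobolev ball in place of $\mathcal W(\beta,Q)$.

## 4. Illustrations

The following errors satisfy (N1)–(N3).

▷ *Laplace noise*, with $f_\varepsilon^*(u)=1/(1+b^2u^2)$. Here $\alpha=2$ and $\eta_n\asymp(\log n)^{-1/2}$. For $\beta=2$, the minimax risk is equivalent to
$$\tfrac15(9Q)^{5/9}\big(2b^4\sigma_0^2/(7\pi n)\big)^{4/9}.$$

▷ *Gamma noise* with any shape $\alpha>0$ and unit scale, for which $|c_\varepsilon|=1$. The range $\alpha\le1/2$ is excluded in CMS.

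▷ *Pareto noise*, with density $\mathfrak a(1+x)^{-\mathfrak a-1}$ on $(0,\infty)$. Here $\alpha=1$ and $|c_\varepsilon|=\mathfrak a$. The transform does not vanish, because a strictly decreasing density on $(0,\infty)$ has a positive sine transform. For $\mathfrak a\le1$, the variable $Y$ has no mean.

The sequences $K$ and $N_0$ were chosen to keep the proofs short, and the exponent $p$ is large. We make no claim about the numerical performance of $\tilde h$. As in CMS, supersmooth errors are not covered.

## 5. Proofs

The constants in $\lesssim$, $O(\cdot)$ and $c>0$ depend on the noise, the procedure, $S_0$ and a bound for $\|h\|$. From Section 5.3 on they may depend on $\Lambda$. In Section 5.4 they may depend on all the objects fixed there.

### 5.1. About the operators and the spaces

*Proof of Lemma 2.1.* Fourier inversion gives $\mathbb E\,\mathcal Dw(x+\varepsilon)=w(x)$. Moreover,
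$$\mathbb E\,\mathcal Iw(x+\varepsilon)=\int W(x+z)(\varpi\star f_\varepsilon)(z)dz+\frac1{2\pi}\int e^{iux}w^*(-u)\frac{1-\vartheta(u)}{iu}du .$$
Since $(\varpi\star f_\varepsilon)^*=\vartheta$, this function has derivative $w$. It tends to 0 at $-\infty$, so it equals $W$. Finally, $\mathbb E[\delta w(U)]=\int whS$ and $\mathbb EW(U)=\int wS$. □

*Proof of Lemma 2.2.* For [S], apply the equivalence of norms on polynomials in each cell.

For [T], let $t\in\mathcal S_D$. Integration by parts gives a vector $z\in\mathbb C^r$ such that $c_j(t)=\sum_{l=1}^rz_l(D/j)^l$ for $|j|>D$. The matrices $(D^{-1}\sum_{j>D}(D/j)^{l+l'})_{l,l'}$ are positive definite and converge to the Hilbert matrix as $D\to\infty$. Hence $D|z|^2\lesssim\|t\|^2$.

Next, $c_j(t')=2\pi ijc_j(t)+t(1)-t(0)$, and letting $j\to\infty$ shows that $t(1)-t(0)=-2\pi iDz_1$. So $|c_j(t')|\lesssim D(|c_j(t)|+|z|)$ for $|j|\le D$, and $|c_j(t')|\lesssim D^2|z|/|j|$ otherwise. Thus $\|t'\|\lesssim D\|t\|$. This can be iterated, since $t'\in\mathcal S_D$. Lastly, $\|t\|_\infty^2\le\|t\|^2+2\|t\|\|t'\|$. □

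**Lemma 5.1.** *Let $w\in H^q(\mathbb R)$ be supported in $A$, and let $D\ge1$.*

*1) If $\|w\|\le1$ and $\|w^{(q)}\|\le D^q$, then $\|\mathcal Dw\|\lesssim D^\alpha$, $\|(\mathcal Dw)'\|\lesssim D^{\alpha+1}$ and $\|\mathcal Dw\|_\infty\lesssim D^{\alpha+1/2}$.*

*2) If the same two hypotheses hold in $\mathbb L^1$, then $\|\mathcal Iw\|_\infty\lesssim D^\alpha$.*

*The constants depend only on $f_\varepsilon$ and $\vartheta$.*

*Proof.* In 1), we have $\int|w^*(u)|^2(1+|u|/D)^{2q}du\lesssim1$ and $q\ge\alpha+1$. Use Parseval's formula, then $\|\varphi\|_\infty^2\le\|\varphi\|\|\varphi'\|$. In 2), we have $|w^*(u)|\le1\wedge(D/|u|)^q$, and $\|\mathcal Iw\|_\infty\lesssim\|\varpi\|_1+\int|w^*(u)|(1+|u|)^{\alpha-1}du$. □

Let $t\in\mathcal S_D$ have unit norm. By (3) and Leibniz's rule, 1) applies to $\rho_Dt$ and 2) applies to $\rho_Dt^2$, up to known constant factors.

### 5.2. Proof of Theorem 3.1

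We use two inequalities for the mean $\overline W$ of $n$ i.i.d. centered variables with $\|W_1\|\le\mathsf B$. Suppose first that they are Euclidean vectors with $\mathbb E\langle W_1,t\rangle^2\le s^2$ for all unit $t$. Theorems 1.1 and 1.2 of Klein and Rio (2005) give
$$\mathbb P\big(\big|\|\overline W\|-\mathbb E\|\overline W\|\big|\ge x\big)\le2\exp\Big(-\frac{nx^2}{2s^2+4\mathsf B\,\mathbb E\|\overline W\|+3\mathsf Bx}\Big).\tag{5}$$
If they are symmetric $d\times d$ matrices, with the operator norm, Theorem 1.3 of Tropp (2012) gives $\mathbb P(\|\overline W\|\ge x)\le2d\exp(-nx^2/(8\mathsf B^2))$.

**Lemma 5.2.** *Let $D\le n$, $E_D=\widehat G_D-G_D$, $\kappa=\alpha\wedge\frac12$ and $u_D=\sqrt{v_D}\,D^{-\kappa/2}$. Let $Z=\|T(\widehat\Upsilon_D-\Upsilon_D)\|$, where $T$ is a deterministic linear map with $\|T\|\lesssim1$. For all $y>0$,*
$$\mathbb P\big(\|E_D\|\ge yD^\alpha/\sqrt n\big)\lesssim De^{-cy^2},\qquad\mathbb P\big(|Z-(\mathbb EZ^2)^{1/2}|\ge yu_D\big)\lesssim e^{-cy}.$$
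*If $\|g\|_\infty\le\Lambda$, then, with constants depending on $\Lambda$, one may take $\kappa=1/2$, and*
$$\mathbb E\langle\widehat\Upsilon_D-\Upsilon_D,t\rangle^2\lesssim D^{2\alpha}\|t\|^2/n.\tag{6}$$

*Proof.* The first bound follows from Lemma 5.1, 2) and Tropp's inequality.

For the second, let $\varphi=\mathcal D(\rho_Dt)$, with $t\in\mathcal S_D$ of unit norm. Partition $\mathbb R$ into intervals $I$ of length $1/D$. Esseen's concentration inequality gives $\mathbb P(Y\in I)\lesssim D^{-1}\int_{|u|\le D}|\mathbb Ee^{iuY}|du\lesssim D^{-\kappa}$. Also,
$$\sum_I\sup_I\varphi^2\le D\|\varphi\|^2+2\|\varphi\|\|\varphi'\|\lesssim D^{2\alpha+1}.$$
Thus $\mathbb E[\delta\varphi^2(Y)]\lesssim D^{2\alpha+1-\kappa}$. If $g$ is bounded, this expectation is at most $\|g\|_\infty\|\varphi\|^2\lesssim D^{2\alpha}$. This proves (6) and allows $\kappa=1/2$.

Apply (5) with $s^2\lesssim D^{2\alpha+1-\kappa}$, $\mathsf B\lesssim D^{\alpha+1/2}$ and $\mathbb EZ\lesssim\sqrt{v_D}$. Since $D^\kappa\le\sqrt n$, we get $\mathbb P(|Z-\mathbb EZ|\ge yu_D)\le2e^{-cy^2/(1+y)}$. In particular $\operatorname{Var}Z\lesssim u_D^2$, so $\mathbb EZ$ may be replaced by $(\mathbb EZ^2)^{1/2}$. □

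We now prove the theorem. For $D\in\mathcal M_n$ we always have $\|\hat h_D\|\le\mathfrak mn^{3/2}$, so we may assume $n\ge4/S_0$. Let $\Omega_0=\{\max_{\mathcal M_n}\|E_D\|\le S_0/4\}$. On $\mathcal M_n$ we have $D^\alpha/\sqrt n\le n^{-1/(4\alpha+2)}$. By Lemma 5.2, $\mathbb P(\Omega_0^c)$ decays faster than any power of $n$, so $\Omega_0^c$ contributes $O(1/n)$ to the risk.

Set
$$\zeta=\max_{D\in\mathcal M_n}\big(\|\widehat\Upsilon_D-\Upsilon_D\|+\|E_Dh_D\|-2(\mathfrak m+1)\sqrt{v_D}\big)_+ .$$
We have $\mathbb E\|\widehat\Upsilon_D-\Upsilon_D\|^2\le\mathfrak m^2v_D$ and $\|h_D\|\lesssim1$. Integrating the tails in Lemma 5.2 gives
$$\mathbb E\zeta^2\lesssim\sum_Dv_De^{-cD^{\kappa/2}}\lesssim1/n.$$

On $\Omega_0$, we have $4/5\le\hat a\le4/S_0$ and $\hat h_D-h_D=\widehat G_D^{-1}(\widehat\Upsilon_D-\Upsilon_D-E_Dh_D)$. With (4), this yields
$$\|\hat h_D-h\|\le3b(D)/S_0+\operatorname{pen}(D)/2+\hat a\zeta,\qquad B(D)\le6b(D)/S_0+2\hat a\zeta .$$
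By the definition of $\widehat D$, we have $\operatorname{pen}(\widehat D)\le B(D)+\operatorname{pen}(D)$ and
$$\|\hat h_{\widehat D}-\hat h_D\|\le B(D\wedge\widehat D)+\operatorname{pen}(D\vee\widehat D)\le2\big(B(D)+\operatorname{pen}(D)\big).$$
Let $r_n=\min_{\mathcal M_n}\{b(D)^2+v_D\}$. We conclude that, on $\Omega_0$,
$$b(\widehat D)^2+v_{\widehat D}\le\|\hat h_{\widehat D}-h\|^2+v_{\widehat D}\le\mathfrak C_1(r_n+\zeta^2),\tag{7}$$
with $\mathfrak C_1=\mathfrak C_1(S_0,\mathfrak m)$. Taking expectations ends the proof. □

### 5.3. Proof of Theorem 3.2

Here $\kappa=1/2$, so $u_M=M^{\alpha+1/4}/\sqrt n$. As $\|\tilde h\|$ has a deterministic bound for each $n$, we may take $n$ large. Then $k_n\lesssim\ell^2$ and, by (N2),
$$V_k\asymp v_{N_k}/\ell\quad(k\ge1),\qquad V_k\le(1+O(\eta^2))V_{k-1}\quad(k\ge2).\tag{8}$$
Put $\xi_M=G_M^{-1}(\widehat\Upsilon_M-\Upsilon_M)$. The next two lemmas are proved at the end of this subsection.

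**Lemma 5.3.** *For $1\le N\le M$, we have $\|\Pi_N(h-h_M)\|\lesssim(N/M)^{1/2}b(M)$.*

**Lemma 5.4.** *For $k\ge1$ and $M\ge2N_k$, we have $\big|(\mathbb E\|P_k\xi_M\|^2)^{1/2}-\sigma\sqrt{V_k}\big|\lesssim\eta^2\sqrt{V_k}+u_M$.*

• *A favourable event.* The $M_k$ take their values in a deterministic set of $O(\ell^2)$ integers $M$. On this set, $v_M$ is at most a power of $\ell$, and $M\le n$. By Lemma 5.2, there is an event $\Omega\subset\Omega_0$ with $\mathbb P(\Omega^c)\lesssim n^{-5}$ on which, for all these $M$ and all $k$,
$$\|E_M\|\lesssim M^\alpha\sqrt{\ell/n}=o(1),\qquad\|\widehat\Upsilon_M-\Upsilon_M\|\lesssim\sqrt{v_M},$$
$$\big|\|P_k\xi_M\|-(\mathbb E\|P_k\xi_M\|^2)^{1/2}\big|\lesssim\ell u_M,\qquad|\langle\xi_M,P_kh\rangle|\lesssim\ell u_M\|P_kh\|.$$

We may also require $|\hat\sigma^2-\sigma^2|\lesssim1/\ell$ on $\Omega$. Indeed, $\|\mathcal Iw_m\|_\infty\lesssim\ell^\alpha$. By Hoeffding's inequality, the $2\ell$ empirical means in $\hat\sigma^2$ are within $n^{-1/4}$ of their expectations, outside an event of probability $O(n^{-5})$. Replacing $S$ by $\int w_mS$ on $I_m$ changes $\sigma^2$ by $O(1/\ell)$, because $g$ is bounded and the oscillations of $S$ on the cells sum to at most 1.

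Since $\|\tilde h\|^2\lesssim n^4$, the event $\Omega^c$ contributes $O(1/n)$. We now work on $\Omega$.

• *Error in one block.* We have
$$\hat h_M-h=(h_M-h)+\xi_M-G_M^{-1}E_M\hat h_M .\tag{9}$$
Here $\|\hat h_M\|\lesssim1+\sqrt{v_M}\lesssim M^{1/4}$, because $v_M\ge1$ forces $M\ge n^{1/(2\alpha+1)}$. The last term of (9) thus has norm $O(\ell u_M)$.

Let $d=K^{-1/2}(b(\widehat D)+\sqrt{v_{\widehat D}})$. Lemma 5.3 gives $\|P_k(h_{M_k}-h)\|\lesssim d$. By the choice of $N_0$,
$$\ell u_{M_k}\le\ell K^{\alpha+1/4}N_0^{-1/4}\sqrt{v_{N_k\vee\widehat D}}\le K^{-1/2}\sqrt{v_{N_k}}+d.\tag{10}$$
Fix $k\ge1$, and write $\Xi=Z_k-P_kh$, $H=\|P_kh\|^2$ and $W=\sigma^2V_k$. Combining (8), (9), (10) and Lemma 5.4, we obtain
$$\big|\|\Xi\|-\sqrt W\big|\le\mathfrak e,\qquad|\langle\Xi,P_kh\rangle|\le\mathfrak e\sqrt H,\qquad\text{with }\mathfrak e\lesssim\eta^2\sqrt W+d.\tag{11}$$

• *Shrinkage.* Let $T=(1+\eta)\hat\sigma^2V_k$, so that $(1+\eta/2)W\le T\le(1+2\eta)W$. Let $\hat\lambda=(1-T/\|Z_k\|^2)_+$. Expanding the square gives
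$$\|\hat\lambda Z_k-P_kh\|^2=H-\hat\lambda(H+T-\|\Xi\|^2)\le H\Big(1\wedge\frac T{\|Z_k\|^2}\Big)+(\|\Xi\|^2-T)_+ .$$
By (11), the last term is $O(d^2/\eta)$. If $d^2\le\eta^2(H+W)$, then (11) also gives
$$\|Z_k\|^2\ge H+W-2\mathfrak e(\sqrt H+\sqrt W)\ge(1-O(\eta))(H+W).$$
Otherwise $H\le d^2/\eta^2$. In both cases, since $\eta^2\ge1/\ell$,
$$\|\hat\lambda Z_k-P_kh\|^2\le(1+O(\eta))\frac{HW}{H+W}+O(\ell d^2).\tag{12}$$

For $k=0$, (6) gives $\mathbb E\|P_0\xi_M\|^2\lesssim N_0M^{2\alpha}/n$. By (9) and (10),
$$\|Z_0-P_0h\|^2\lesssim d^2+v_{N_0}+N_0M_0^{2\alpha}/n .$$
If $\widehat D\ge\ell N_0K^{2\alpha}$, the last term is at most $v_{\widehat D}/\ell$. Otherwise it is $O(\ell^p/n)$ for a suitable $p=p(\alpha)$.

We sum over the blocks, use $k_n\ell d^2\lesssim(b(\widehat D)^2+v_{\widehat D})/\ell$, and take expectations with (7). This gives
$$\mathbb E\|\tilde h-h\|^2\le(1+O(\eta))\sum_{k=1}^{k_n}\frac{H_kW_k}{H_k+W_k}+b(N_{k_n})^2+O\Big(\frac{r_n}\ell+\frac{\ell^p}n\Big),\tag{13}$$
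where $H_k,W_k$ are the values of $H,W$ in block $k$.

• *Comparison with the oracle.* Take a nonincreasing sequence $\lambda$, and let $R(\lambda)$ be its criterion in the definition of $R_n$. We may assume $R(\lambda)\le R(0)\le\Lambda^2$. Let $\bar\lambda_k$ be the largest weight in block $k$. Then
$$\frac{H_kW_k}{H_k+W_k}\le(1-\bar\lambda_k)^2H_k+\bar\lambda_k^2W_k.$$
The first term is at most the bias of $\lambda$ in block $k$. For $k\ge2$, (8) bounds the second by $1+O(\eta^2)$ times the variance of $\lambda$ in block $k-1$. Also $W_1\lesssim\ell^p/n$.

By monotonicity, $\lambda_j^2v_j\lesssim R(\lambda)\lesssim1$. Hence $\lambda_j\lesssim1/\ell$ for $j>N_{k_n}$, and $b(N_{k_n})^2$ is at most $1+O(1/\ell)$ times the bias of $\lambda$ beyond $N_{k_n}$.

Finally, $D=1\vee\#\{j:\lambda_j\ge1/2\}$ satisfies $b(D)^2+v_D\lesssim R(\lambda)+1/n$. We also have $r_n\lesssim b(D)^2+v_D$. To see this, round $D$ up to a power of 2; if the result is not in $\mathcal M_n$, then $v_D\gtrsim1\gtrsim r_n$. Inserting these bounds in (13) and minimizing over $\lambda$ proves the theorem. □

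#### 5.3.1. Proof of Lemma 5.3

Let $t\in\mathcal S_N$ have unit norm. For every $z\in\mathcal S_M$ we have $\langle\rho_MSz,h-h_M\rangle=0$. Hence
$$|\langle t,h-h_M\rangle|\le\big(\|(1-\rho_M)t\|+\|t/S-z\|\big)\|h-h_M\|.$$
By (3), $\|(1-\rho_M)t\|^2\le N/M$.

Let $\varphi$ be the periodic extension of $t/S$. Since $1/S$ is bounded and monotone, we have, for $0<y\le1/M$,
$$\int_A|\varphi(x+y)-\varphi(x)|^2dx\lesssim y^2\|t'\|^2+y\|t\|_\infty^2\lesssim N/M .$$
Averaging over $y$ and using Parseval's formula gives $\sum_{|j|>M}|c_j(\varphi)|^2\lesssim N/M$. Take for $z$ the Fourier sum of $\varphi$ of order $M$, and apply (4). □

#### 5.3.2. Proof of Lemma 5.4

Write $N=N_k$ and $\mathbb J=\{j:N_{k-1}<|j|\le N\}$. The projection $P_k$ differs from the projection on the span of $(e_j)_{j\in\mathbb J}$ by an operator of rank at most $2r$ and norm at most 1. By (6), up to an error $O(M^\alpha/\sqrt n)$, the quantity $(\mathbb E\|P_k\xi_M\|^2)^{1/2}$ equals
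$$\Big(\frac1n\sum_{j\in\mathbb J}\operatorname{Var}\big[\delta\,\mathcal D(\rho_MG_M^{-1}e_j)(Y)\big]\Big)^{1/2}.\tag{14}$$

Let $w$ be the convolution of $S^{-1}\mathbb 1_{[2/\sqrt N,\,1-2/\sqrt N]}$ with a standard mollifier of radius $1/\sqrt N$. Then $\rho_Mw=w$ and $\|w^{(l)}\|_\infty\lesssim N^{l/2}$ for each $l$. By the monotonicity of $S$, $\|w-1/S\|\lesssim N^{-1/4}$ on $A$. Let $\bar w$ be the Fourier sum of $w$ of order $N$. Since $|w^*(v)|\lesssim(\sqrt N/|v|)^l$ for each $l$, the function $w-\bar w$ and its first $q$ derivatives are uniformly $O(1/N)$ on $A$.

The function $z=\bar we_j$ belongs to the complexification of $\mathcal S_M$, and
$$\|G_M^{-1}e_j-z\|\lesssim\|e_j-\rho_MSz\|\lesssim N^{-1/4}.$$
Apply Lemma 5.1, 1) to $\rho_M(G_M^{-1}e_j-z)$ and to $\rho_M(\bar w-w)e_j$. We get
$$\|\mathcal D(\rho_MG_M^{-1}e_j)-\mathcal D(we_j)\|\lesssim M^\alpha N^{-1/4}.$$
Next, by Parseval's formula,
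$$\|f_\varepsilon^*(2\pi j)\mathcal D(we_j)-we_j\|^2=\frac1{2\pi}\int|w^*(-v)|^2\Big|\frac{f_\varepsilon^*(2\pi j)}{f_\varepsilon^*(2\pi j+v)}-1\Big|^2dv\lesssim\eta^4 .$$
Indeed, the ratio is $1+O(\eta^2)$ for $|v|\le N^{3/4}$. Elsewhere it is $O(|v|^\alpha)$, and that range contributes $O(1/N)$.

Since $g$ is bounded, Minkowski's inequality lets us replace $\mathcal D(\rho_MG_M^{-1}e_j)$ by $we_j/f_\varepsilon^*(2\pi j)$ in (14), at a cost $O(u_M+\eta^2\sqrt{V_k})$. Now
$$\operatorname{Var}[\delta(we_j)(Y)]=\int w^2g-\Big|\int wge_j\Big|^2.$$
The first term is $\sigma^2+O(N^{-1/4})$. The second terms have a bounded sum over $j$, by Bessel's inequality. After the replacement, the square of (14) is therefore $\sigma^2V_k(1+O(\eta^2))$. □

### 5.4. Proof of Theorem 3.3

Let $\nu=\sigma^2/(\pi|c_\varepsilon|^2n)$, with $\sigma=\sigma_0$ in part (ii). Define $L$ by $\nu\beta L^{a+2\beta}=Q(a+\beta)(a+2\beta)$, and put $\lambda(u)=(1-(u/L)^\beta)_+$. Direct integration gives
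$$Q=\nu\int_0^L\big((L/u)^\beta-1\big)u^{2\alpha+2\beta}du,\tag{15}$$
$$\psi_n=QL^{-2\beta}+\nu\int_0^L\lambda^2(u)u^{2\alpha}du=\nu\int_0^L\lambda(u)u^{2\alpha}du.\tag{16}$$

#### 5.4.1. Upper bounds

Let $\varphi\in\mathcal W(\beta,Q)$, with associated polynomial $P$. For all $D\ge0$, we have $\sum_{j>D}\|\Delta_j\varphi\|^2\le\sum_{|j|>D}|c_j(\varphi-P)|^2$. Summation by parts gives $\sum_j(2\pi j)^{2\beta}\|\Delta_j\varphi\|^2\le Q$.

Take $\lambda_j=1$ if $2\pi j\le\sqrt L$, and $\lambda_j=\lambda(2\pi j)$ otherwise. The squared bias for $\varphi$ is at most $QL^{-2\beta}$, and the variance is equivalent to $\nu\int_0^L\lambda^2(u)u^{2\alpha}du$. Theorem 3.2 and (16) prove (i).

On $\mathcal N_n$, the likelihood ratio of $(X,C)$ with respect to $\mathbb P_0$ tends uniformly to 1. Thus $\mathcal N_n\subset\mathcal P(2\Lambda)$ for large $n$, and $\sigma^2\to\sigma_0^2$ uniformly. The squared bias for the fixed function $h_0$ is at most
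$$L^{-2\beta}\sum_{2\pi j>\sqrt L}(2\pi j)^{2\beta}\|\Delta_jh_0\|^2=o(L^{-2\beta}).$$
The upper bound in (ii) follows by the triangle inequality.

#### 5.4.2. Lower bound

In this part, $S$ refers to $\mathbb P_0$. Set $f_\varepsilon(0)=0$. For $d\in\{0,1\}$, let $\mu_d=\mathbb P_0(U\in\cdot\,,\delta=d)$ and $g_d=\mu_d\star f_\varepsilon$. By Fatou's lemma, $g_d$ is lower semicontinuous. By (N3) and Gronwall's lemma, $f_\varepsilon$ is positive on all of $(0,\infty)$ or on all of $(-\infty,0)$. Hence $g_1>0$ on $(0,1)$, and $g_0>0$ on the support of $\mu_0$, except possibly at one extreme point $x_0$.

Fix $\iota\in(0,1/4)$. Since $\sqrt{g_1}/S$ is lower semicontinuous, there is $\chi\in C_c^\infty((0,1)\setminus\{x_0\})$ with
$$0\le\chi\le\sqrt{g_1}/S,\qquad(1-\iota)\sigma_0^2\le\|\chi\|^2\le\sigma_0^2.$$

• *A linear submodel.* Let $\mathcal J=\{j\in\mathbb Z:\iota L\le2\pi|j|\le(1-\iota)L\}$. For $j>0$, put $\varphi_j(x)=\sqrt2\cos(2\pi jx)$ and $\varphi_{-j}(x)=\sqrt2\sin(2\pi jx)$. Let $\Psi_j$ be the primitive of $\varphi_j$ with zero mean.

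For $\theta\in\mathbb R^{\mathcal J}$, set $F=F_\theta=\chi\sum_j\theta_j\Psi_j$. We multiply the survival function of $X$ by $1-F$, and keep the law of $C$. When $\|F'\|_\infty$ is small, this defines a law with hazard rate
$$h_\theta=h_0+F'/(1-F).$$
The likelihood ratio of $(U,\delta)$ is $1-F(U)+\delta F'(U)/h_0(U)$. That of $(Y,\delta)$ is its conditional expectation, which we write $1+\mathcal L\theta$. The map $\mathcal L$ is linear, and $|\mathcal L\theta|\lesssim\|F'\|_\infty$.

**Lemma 5.5.** *There are positive semidefinite matrices $\mathbf R_n$ of rank $o(L)$ such that, for large $n$ and all $\theta$,*
$$\mathbb E_0(\mathcal L\theta)^2\le(1+\iota)\sum_{j\in\mathcal J}|f_\varepsilon^*(2\pi j)|^2\theta_j^2+\theta^\top\mathbf R_n\theta .$$

The proof is given in Section 5.4.3.

• *The prior.* Let $\theta_j=\tau_j\omega_j$, where $\omega$ is a standard Gaussian vector and
$$\tau_j^2=\frac{(L/|2\pi j|)^\beta-1}{n|f_\varepsilon^*(2\pi j)|^2}\asymp L^{-2\beta-1}.$$
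Since $\chi$ is smooth, $|\chi e_j|_\beta^2\sim|2\pi j|^{2\beta}\|\chi\|^2$. The part of $F'$ containing $\chi'$ is smaller by a factor $O(1/L)$. By (15),
$$\mathbb E|F'|_\beta^2\sim\|\chi\|^2\sum_{\mathcal J}\tau_j^2|2\pi j|^{2\beta}\longrightarrow Q'<Q.$$
The usual bound for the maximum of a Gaussian trigonometric polynomial gives $\mathbb E\|F'\|_\infty\lesssim L^{-\beta}\sqrt{\log L}$.

As functions of $\omega$, the norms $|F'|_\beta$ and $L^{\beta/2}\|F'\|_\infty$ have Lipschitz constants $O(L^{-1/2})$ and $O(L^{-\beta/2})$. By the Gaussian Poincaré inequality, their variances tend to 0. Fix $Q''\in(Q',Q)$. A product of fixed Lipschitz cut-offs of these two norms gives a compactly supported function $\Gamma(\omega)\in[0,1]$ with three properties:

- its Lipschitz constant tends to 0;
- it equals 1 with probability tending to 1;
- on its support, $|F'|_\beta^2\le Q''$ and $\|F'\|_\infty\le L^{-\beta/2}$.

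Our prior has density proportional to $\Gamma^2$ with respect to the Gaussian law. For a unit vector $e$, its Fisher information in the variable $\omega$ and the direction $e$ is
$$\mathbb E\big(2\partial_e\Gamma-\Gamma\,e^\top\omega\big)^2/\,\mathbb E\Gamma^2\le1+o(1),$$
uniformly in $e$. In the variable $\theta$, the information matrix is thus at most $(1+o(1))\operatorname{diag}(\tau_j^{-2})$.

The prior is carried by $\mathcal N_n$ for large $n$. Indeed, $h_\theta-h_0=\sum_{l\ge1}(F^l)'/l$, and Young's inequality for Fourier coefficients gives
$$|(F^l)'|_\beta=|F^l|_{\beta+1}\le l^{\beta+1}\Big(\sum_j|c_j(F)|\Big)^{l-1}|F'|_\beta .$$
As $\sum_j|c_j(F)|\lesssim\|F'\|_\infty\to0$, we obtain $|h_\theta-h_0|_\beta^2\le Q''+o(1)$. Also $\|h_\theta-h_0\|_\infty\lesssim L^{-\beta/2}$.

• *The Bayes risk.* Let $t_\theta=\chi\sum_j\theta_j\varphi_j$. Then
$$h_\theta-h_0-t_\theta=FF'/(1-F)+\chi'\sum_j\theta_j\Psi_j.$$
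Under the prior, this function has mean squared norm $o(L^{-2\beta})=o(\psi_n)$. It therefore suffices to bound the Bayes risk for $t_\theta$ from below.

We use the van Trees inequality in the following form. Let $\mathbf I$ be the information matrix of the prior plus the prior mean of the information matrix of the sample. Then any estimator of $z^\top\theta$ has quadratic Bayes risk at least $z^\top\mathbf I^{-1}z$. The inequality follows from integration by parts and the Cauchy–Schwarz inequality. These steps are valid here: the square root of the prior density is Lipschitz with compact support, and the likelihood is polynomial in $\theta$ and bounded below on that support.

On the support of the prior, $1+\mathcal L\theta\to1$ uniformly. Lemma 5.5 thus gives
$$\mathbf I\le(1+2\iota)\mathbf H+2n\mathbf R_n,\qquad\mathbf H=\operatorname{diag}\big(n|f_\varepsilon^*(2\pi j)|^2+\tau_j^{-2}\big).$$
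Note that $\mathbf H_{jj}^{-1}=\lambda(2\pi|j|)/(n|f_\varepsilon^*(2\pi j)|^2)\lesssim L^{2\alpha}/n$. Adding $2n\mathbf R_n$ lowers the inverse of $(1+2\iota)\mathbf H$ by a matrix of rank $o(L)$ and norm at most $\|\mathbf H^{-1}\|$.

Apply the van Trees inequality with $z=(\chi(x)\varphi_j(x))_j$ and integrate over $x$. The matrix $\int zz^\top dx$ has norm at most $\|\chi\|_\infty^2$, and $\varphi_j^2+\varphi_{-j}^2=2$. The Bayes risk is therefore at least
$$\frac{\|\chi\|^2}{1+2\iota}\operatorname{tr}\mathbf H^{-1}-o\Big(\frac{L^{2\alpha+1}}n\Big)\ge\frac{1-\iota}{1+2\iota}\,\nu\int_{\iota L}^{(1-\iota)L}\lambda(u)u^{2\alpha}du-o(\psi_n).$$
Divide by $\psi_n$, let $n\to\infty$ and then $\iota\to0$, and use (16). □

#### 5.4.3. Proof of Lemma 5.5

For a bounded function $\phi$, let $\mathcal K_d\phi=((\phi\mu_d)\star f_\varepsilon)/\sqrt{g_d}$, with value 0 where $g_d=0$. Then $\|\mathcal K_d\phi\|\le\|\phi\|_\infty$, and
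$$\mathbb E_0(\mathcal L\theta)^2=\|\mathcal K_1(F'/h_0-F)\|^2+\|\mathcal K_0F\|^2.$$

Call a family $(z_j)_{j\in\mathcal J}$ in $\mathbb L^2$ *negligible* if all its members lie within distance $o(L^{-\alpha})$ of a common subspace of dimension $o(L)$. Sums of negligible families are negligible. For such a family, the map $\theta\mapsto\sum\theta_jz_j$ is a map of rank $o(L)$ plus a map of squared Hilbert–Schmidt norm $o(L^{1-2\alpha})$. Truncating the singular values of the latter shows that it is also a map of rank $o(L)$ plus a map of norm $o(L^{-\alpha})$.

We claim that the three families
$$\mathcal K_0(\chi\Psi_j),\qquad\mathcal K_1\big((\chi'/h_0-\chi)\Psi_j\big),\qquad\mathcal K_1(\chi\varphi_j/h_0)-\frac{\chi S}{\sqrt{g_1}}(\varphi_j\star f_\varepsilon)\tag{17}$$
are negligible. The lemma follows from this claim. Indeed, $\chi S\le\sqrt{g_1}$ gives
$$\Big\|\frac{\chi S}{\sqrt{g_1}}\sum_j\theta_j\varphi_j\star f_\varepsilon\Big\|^2\le\sum_j|f_\varepsilon^*(2\pi j)|^2\theta_j^2.$$
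The maps of norm $o(L^{-\alpha})$ are absorbed because $|f_\varepsilon^*(2\pi j)|\asymp L^{-\alpha}$ on $\mathcal J$. The maps of low rank are separated using $\|x+y\|^2\le(1+\iota/2)\|x\|^2+(1+2/\iota)\|y\|^2$.

We now prove the claim. By lower semicontinuity, there is $\varrho\in(0,1)$ such that $g_d\ge\varrho$ on the $\varrho$-neighbourhood $O_d$ of $\operatorname{supp}\chi\cap\operatorname{supp}\mu_d$, for $d=0,1$. With a smooth cut-off, write $f_\varepsilon=f_1+f_2$, where $f_1$ is supported in $(-\varrho,\varrho)$ and $f_2=0$ on $[-\varrho/2,\varrho/2]$. By (N3) and Gronwall's lemma,
$$|f_2^{(q)}(x+z)|\lesssim f_\varepsilon(x)\qquad(x\in\mathbb R,\ |z|\le\varrho/4).\tag{18}$$
In particular $f_2^*(u)=O(|u|^{-q})$, so $u^\alpha f_1^*(u)\to c_\varepsilon$. Put $J=\lceil L/\log L\rceil$.

▷ *Contribution of $f_2$.* Let $\phi$ be supported in $A$, with $\|\phi\|_\infty\lesssim1$. Cut $A$ into $J$ equal cells. On each cell, replace $x\mapsto f_2(y-x)$ by its Taylor polynomial of degree $q-1$ at the left end. This sends $((\phi\mu_d)\star f_2)/\sqrt{g_d}$ into a fixed space of dimension at most $qJ$. By (18), the error is pointwise $O(J^{-q}\sqrt{g_d})$, so its norm is $O(J^{-q})=o(L^{-\alpha})$. In each $\mathcal K_d$ of (17), we may therefore replace $f_\varepsilon$ by $f_1$ in the numerator.

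After this replacement, the functions in (17) are supported in $O_d\subset[-1,2]$, where $1/\sqrt{g_d}$ is bounded. It suffices to treat their numerators. We expand these in Fourier series on $[-1,2]$, with frequencies $v\in(2\pi/3)\mathbb Z$.

▷ *The first two families.* We have $\|\Psi_j\|_\infty\lesssim1/L$. If $\alpha<1$, the bound $\|\mathcal K_d\phi\|\le\|\phi\|_\infty$ already shows that they are negligible. If $\alpha\ge1$, the frequencies $|v|\le J$ span a space of dimension $o(L)$. The remaining part has squared norm
$$\lesssim L^{-2}\sum_{|v|>J}|v|^{-2\alpha}\lesssim L^{-2}J^{1-2\alpha}=o(L^{-2\alpha}).$$

▷ *The third family.* By linearity, we may use $e_j$ in place of $\varphi_j$. Let $m=\chi S$. As $\mu_1$ has density $h_0S$ on $A$, the numerator is $(me_j)\star f_1-m\,(e_j\star f_\varepsilon)$. Its Fourier transform at $v$ is
$$m^*(v')\big(f_1^*(v'-2\pi j)-f_\varepsilon^*(-2\pi j)\big),\qquad v'=v+2\pi j\in(2\pi/3)\mathbb Z .$$
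Fix $\iota'>0$ and consider the frequencies $|v|>\iota'L$. There, $L^\alpha$ times the last factor is bounded. For each fixed $v'$, it tends to 0 uniformly in $j\in\mathcal J$, by (N2). Since $\sum_{v'}|m^*(v')|^2<\infty$, dominated convergence shows that these frequencies contribute a norm $o(L^{-\alpha})$, uniformly in $j$. The other frequencies span a space of dimension $O(\iota'L)$. Letting $\iota'$ tend to 0 slowly with $n$ proves the claim. □
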